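# How Many Rules Does Boosting Need? Bounds for Orthogonal and Standard Rule Boosting under Squared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal gradient boosting was designed to produce small rule ensembles. We ask how small they are compared with the best possible ones, and how much the orthogonal objective can save. We consider unregularised squared loss, exact rule search and refitting of all weights, including the offset. For independent features with arbitrary marginals, orthogonal and standard boosting both match any ensemble of $k$ rules of length at most $L$, up to a fixed fraction of its variance, within $k^{\log_2(2+L/\log_2k)+O(1)}$ rounds. The bound depends on neither the weights nor the dimension, and its exponent is optimal up to the additive constant, already for uniform features and noiseless targets. For sufficiently long rules, this entire overhead can separate the two objectives: on some targets orthogonal boosting is exact with $k$ rules, while standard boosting needs $\frac12k^{\log_2(L/\log_2k)}$. For dependent features, both the worst-case overhead and the largest advantage of the orthogonal objective are exponential in the number of propositions. The lower bounds use events of very small probability.

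## 1 Introduction

**Additive rule ensembles** predict by a weighted sum
$$f(x)=\sum_{i=1}^k\beta_iq_i(x),$$
where each condition $q_i$ is a conjunction of threshold propositions. A person can read such a model only if it has few rules. A rule learner should therefore be judged by how many rules it needs to be as accurate as a good small ensemble.

Boosting selects one condition per round (Dembczyński et al., 2010; Boley et al., 2021). Yang et al. (2024) observed that the usual objective ignores the subsequent refitting of weights, and proposed to project each candidate away from the rules already selected. They report smaller ensembles in experiments and give a five-point example with an unbounded risk ratio after three rounds. That example cannot show a large saving in *rules*, since five rules fit any five points. Two questions remain. How far is the orthogonal method from the best ensemble? And how far can it be ahead of standard boosting?

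For squared loss, the two methods are orthogonal least squares (Chen et al., 1989) and orthogonal matching pursuit (Pati et al., 1993). The general theory of these algorithms does not answer either question. Bounds based on sparse eigenvalues (Das and Kempe, 2011; Kozbur, 2017) are vacuous here, because three conditions can be linearly dependent. The bound of Barron et al. (2008) depends on the weights of the competing ensemble, which can be arbitrarily large and cancel. Soussen et al. (2013) compare the two algorithms in terms of exact support recovery. Liu et al. (2025) analyse rule selection from a given tree ensemble. Blanc et al. (2020) prove quasi-polynomial size bounds for top-down induction of single trees on the uniform Boolean cube.

Here we answer both questions for unregularised squared loss and exact rule search. The table gives the number of rounds needed to come within a quarter of the variance of a reference ensemble with $k$ rules, length $L$ and $p$ distinct propositions. Logarithms are binary, and the lower bounds hold for the parameter families stated in the theorems.

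| Features | Sufficient for both objectives | Can be necessary for both | Can be necessary for the standard objective while the orthogonal one is exact with $k$ rules |
|---|---|---|---|
| independent | $16\,k^{\log(2+L/\log k)+36}$ | $\frac12k^{\log(L/\log k)}$ | $\frac12k^{\log(L/\log k)}$, for $L\ge4k\log k$ |
| arbitrary | $16\cdot2^p$ | $\Omega(2^p/\sqrt p)$ | $\Omega(2^p/\sqrt p)$ |

Under independence, the worst case is thus polynomial in $k$ precisely when $L=O(\log k)$. For $L=o(\log k)$ we show that $k^{1+o(1)}$ rounds suffice.

The main tool is an inequality that limits how much the rules of an ensemble must cancel. Its closest relatives known to us are the reverse Bonami–Beckner inequalities for sparse functions on the Boolean cube (Lovett and Zhang, 2015; De et al., 2016). We fix the setting in Sec. 2, treat independent features in Sec. 3 and dependent features in Sec. 4, and conclude in Sec. 5. Full proofs are in Appendix A.

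## 2 Rule Boosting

A **rule** is the indicator of a product of intervals. We allow strict and non-strict thresholds, which makes no difference on a finite sample. Its **length** is its number of propositions. The offset is counted among the $k$ rules and has length zero. The **complexity** $C$ of an ensemble is $k$ plus its total length.

Let $P$ be a population or empirical distribution of $(X,Y)$. Norms and inner products refer to $L^2(P)$, and the **risk** is $R(f)=\|Y-f\|^2$.

**Boosting variants.** All methods start from the best constant. Let $r$ be the current residual, $V$ the span of the constant and the selected rules, and $q_\perp$ the projection of $q$ onto $V^\perp$. The two objectives are
$$\mathrm{obj}_{\rm gb}(q)=\frac{|\langle r,q\rangle|}{\|q\|},\qquad \mathrm{obj}_{\rm ogb}(q)=\frac{|\langle r,q\rangle|}{\|q_\perp\|},$$
with $0/0=0$. We consider three methods.

- **Stagewise gradient boosting (SGB)** maximises $\mathrm{obj}_{\rm gb}$ and fits only the new weight.
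- **Corrective gradient boosting (CGB)** maximises $\mathrm{obj}_{\rm gb}$ and refits all weights.
- **Corrective orthogonal boosting (COB)** maximises $\mathrm{obj}_{\rm ogb}$ and refits all weights. The resulting risk reduction is $\mathrm{obj}_{\rm ogb}(q)^2$.

We write $f_t$ for the model after $t$ rounds. Ties are broken arbitrarily. Maximisers are assumed to exist, as they do on finite samples and in our examples. We use the orthogonal objective without a stabilising term in the denominator, as in Proposition 1 of Yang et al. (2024). Unlike their pseudocode, we refit the offset along with the other weights.

**Cost of a representation.** Define the **rule norm**
$$\|f\|_{\mathcal A}=\inf\Big\{\sum_i|\beta_i|\sqrt{P(q_i=1)}\;:\;f=\sum_i\beta_iq_i\text{ almost surely}\Big\},$$
where the sums are finite. The following bound is essentially that of Barron et al. (2008).

**Proposition 1.** *For every ensemble $f$ and constant $a$, CGB and COB satisfy $R(f_t)\le R(f)+4\|f-a\|_{\mathcal A}^2/t$.*

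For disjoint rules, $\|f\|_{\mathcal A}^2\le k\|f\|^2$. The difficulty lies in overlapping rules whose contributions nearly cancel.

## 3 Independent Features

### 3.1 Limits of Cancellation

Consider $w$ very rare binary features. The event that at least one of them fires is the difference of two rules, but no single rule has squared cosine much above $1/w$ with it. A product of $m$ such events needs only $2^m$ rules, while the best squared cosine drops to about $w^{-m}$. Our main result says that, up to a factor polynomial in $k$, nothing worse can happen.

**Theorem 2.** *Let the features be independent, and let $f$ be an ensemble of $k\ge2$ rules of length at most $L\ge1$ with arbitrary real weights. Then $\|f\|_{\mathcal A}^2\le\Gamma(k,L)\|f\|^2$, where*
$$\Gamma(k,L)=\min\Big\{k^{\log(2+L/\log k)+36},\;k\Big(16+\frac{16\log k}{L}\Big)^{2L}\Big\}.$$

*Proof sketch.* We remove one feature at a time, giving each rule a weight that is exponential in its remaining length. The function splits into its mean over a median interval and several other pieces. Each other piece involves at most about half of the weight, while the mean benefits from the shortening of the rules. If this split is badly conditioned, we write the mean over a smaller interval as an average of two functions, one of which loses a constant fraction of the weight. ∎

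The halving is in the spirit of Ehrenfeucht and Haussler (1989), and the expansions use the unbalanced Haar functions of Girardi and Sweldens (1997). Eliminating terms by adaptively chosen operations is also the theme of Chattopadhyay et al. (2025).

**Corollary 3.** *Under the assumptions of Theorem 2, and if $\mathbf EY^2<\infty$, CGB and COB satisfy*
$$R(f_t)\le R(f)+\frac{4\,\Gamma(k,L)\operatorname{Var}f}{t}.$$
*If they are run on $n$ independent draws from $P$ instead, their expected training risk satisfies the same bound, for every $n$.*

No model for $Y$ is assumed. Since $k,L\le C$, any ensemble of complexity $C$ is matched within $\eta\operatorname{Var}f$ after $C^{\log C+O(1)}/\eta$ rounds. If the features have a density in $[1/\kappa,\kappa]$ with respect to a product measure, comparing norms gives the same results with $\kappa^2\Gamma$ in place of $\Gamma$.

### 3.2 A Matching Lower Bound

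One might hope that the orthogonal objective avoids this overhead. In the worst case it does not.

**Theorem 4.** *Let $m,w\ge2$ be integers, $k=2^m$ and $L=mw$, and let $X$ be uniform on $[0,1]^L$. There is a nonconstant target $Y=f(X)$, consisting of $k$ rules of length at most $L$, on which SGB, CGB and COB have risk above $\frac14\operatorname{Var}Y$ after every round*
$$t\le\tfrac12w^m=\tfrac12k^{\log(L/\log k)}.$$

*Proof sketch.* Take a centred version of the product from Sec. 3.1. As its events become rare, each normalised rule converges to the normalised indicator of a single cell. The target spreads evenly over $w^m$ cells, and each method fits one cell per round. ∎

### 3.3 What the Orthogonal Objective Gains

Corollary 3 applies in particular to the ensemble found by COB, so it limits how far CGB can fall behind. For long rules, this limit is attained up to a factor polynomial in $k$.

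**Theorem 5.** *In the setting of Theorem 4, assume $w\ge4k$. There is a nonconstant target on which COB reaches risk zero after $k-1$ rounds, using rules of length at most $L$, while SGB and CGB have risk above $\frac14\operatorname{Var}Y$ after every round $t\le\frac12k^{\log(L/\log k)}$.*

*Proof sketch.* We add small lower-order interactions to the previous target and give its $m$ events very different probabilities. After projection, each unselected target rule points almost exactly at one remaining interaction, so COB selects these rules in turn. Without projection they all look like the constant, and standard boosting still works cell by cell. ∎

For $w=4k$, COB returns an exact model of complexity $C=O(k^2\log k)$, whereas standard boosting needs $C^{\Omega(\log C)}$ rules to explain three quarters of the variance. Theorems 4 and 5 also hold for suitable finite training sets whose empirical distribution has independent binary features.

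## 4 Dependent Features

Without independence, both gaps become exponential, even for rules with a single proposition.

**Theorem 6.**

*(a) For every distribution with $\mathbf EY^2<\infty$ and every ensemble $f$ with $p$ distinct propositions, CGB and COB satisfy $R(f_t)\le R(f)+2^{p+2}\operatorname{Var}f/t$.*

*(b) Let $d\ge6$ be even and $N=\binom d{d/2+1}=\Theta(2^d/\sqrt d)$. There are training inputs in $\{0,1\}^d$ and two nonconstant affine targets, so that $k\le d+1$, $L=1$ and $p\le d$, with the following properties.*

- *On the first target, SGB, CGB and COB have risk above $\frac14\operatorname{Var}Y$ after every round $t\le N/2$.*
- *On the second target the same holds for SGB and CGB, but COB reaches risk zero within $d$ rounds.*

*Proof sketch.* Almost all inputs satisfy one linear equation, and $N$ rare inputs violate it. A rule that avoids the common inputs covers at most one rare input. The second target adds signals that lead COB to the individual features, after which one further rule fits all rare inputs at once. ∎

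## 5 Conclusion

For unregularised squared loss and exact rule search, the worst-case overhead of corrective rule boosting is quasi-polynomial in the complexity under independence and exponential in general. The orthogonal objective leaves these worst cases unchanged. On individual problems, however, it can remove the whole overhead, so its advantage can be a superpolynomial saving in rules.

Our guarantees concern population runs and expected training risk, and we have not added a generalisation bound. The lower bounds use very rare events, so the training sets realising them are large. Other losses, regularisation and greedy rule search remain open, as does the additive constant in the exponent.

## Appendix A: Full Proofs and Additional Formal Statements

### A.1 Proposition 1 and Corollary 3

Put $D_t=R(f_t)-R(f)$, $B=\|f-a\|_{\mathcal A}$ and $M=\sup_q\mathrm{obj}_{\rm gb}(q)$. Since $r\perp V$,
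$$R(f_t)=\langle r,f-a\rangle+\langle r,Y-f\rangle\le MB+\tfrac12\big(R(f_t)+R(f)\big).$$
Thus $D_t\le2MB$. Both methods reduce the risk by at least $M^2$ in the next round. As long as $D_{t+1}>0$, this gives $1/D_{t+1}\ge1/D_t+1/(4B^2)$, which proves Proposition 1.

For Corollary 3, apply Theorem 2 to $f-\mathbf Ef$. For the sample version, fix a representation $f-\mathbf Ef=\sum_i\beta_iq_i$. It is almost surely valid on the sample. With $P_n$ the empirical distribution, Minkowski's inequality gives
$$\mathbf E\Big(\sum_i|\beta_i|\sqrt{P_n(q_i=1)}\Big)^2\le\Big(\sum_i|\beta_i|\sqrt{P(q_i=1)}\Big)^2.$$
Apply Proposition 1 to $P_n$, take expectations, and take the infimum over representations. ∎

### A.2 Theorem 2

The rule norm is subadditive, and under independence $\|u\otimes g\|_{\mathcal A}\le\|u\|_{\mathcal A}\|g\|_{\mathcal A}$.

**Reduction to uniform features.** Write $X_j$ as a nondecreasing function of $U_j$, with $U$ uniform on $(0,1]^d$. A rule in $X$ is almost surely a box in $U$ restricting no additional coordinates.

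Conversely, for an interval $I$, the function $\mathbf E[1_I(U_j)\mid X_j]$ is fractional only on at most two atoms at its ends. Rounding these at random expresses it as a mixture of intervals in $X_j$. For a box $B$, the function $\mathbf E[1_B\mid X]$ is therefore a finite mixture of rules with mean probability $\operatorname{vol}B$. By Jensen's inequality its rule norm is at most $\sqrt{\operatorname{vol}B}$. Hence conditioning a representation on $X$ does not increase its cost, and we may assume uniform features.

**The induction.** Let $\ell_i\le L$ be the number of coordinates restricted by the nonempty box $q_i$. For two choices of $c,z>1$, we prove by induction on $d$ that
$$\|f\|_{\mathcal A}\le\Phi^{c/2}\|f\|,\qquad\Phi=\sum_iz^{\ell_i}.\tag{1}$$
The case $d=0$ is immediate.

For the step, write $q_i=1_{(a_i,b_i]}\otimes q_i'$, where $q_i'$ restricts $\ell_i'$ coordinates. Let $\Phi'=\sum_iz^{\ell_i'}$, and give interval $i$ the **weight** $\pi_i=z^{\ell_i'}/\Phi'$. Let $\lambda$ be the total weight of the intervals other than $(0,1]$. Then $\Phi=(1+(z-1)\lambda)\Phi'$. With $[g]=\|g\|_{\mathcal A}/\Phi'^{c/2}$, we must show
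$$[f]^2\le(1+(z-1)\lambda)^c\|f\|^2.\tag{2}$$

For a step function $u$, let $f_u=\int u(x)f(x,\cdot)\,dx$. Only intervals not orthogonal to $u$ contribute to $f_u$. If these have weight at most $\omega$, the induction hypothesis gives
$$[f_u]\le\omega^{c/2}\|f_u\|.\tag{3}$$
Write $f_J$ for the mean of $f$ over an interval $J$ of the first coordinate. Empty intervals are omitted throughout.

**Expansion within an interval.** Put $\vartheta=\min\{1,c-1\}$. Suppose the intervals with an endpoint in the interior of $J$ have weight at most $\omega$. We claim that
$$[(f-f_J)1_J]\le\sqrt{10/\vartheta}\;\omega^{c/2}\,\|(f-f_J)1_J\|.\tag{4}$$

Give each interior endpoint the weight of its interval. Split $J$ at a weighted median of these endpoints, and recurse until none remain. To each split attach the unit-norm, mean-zero function $h$ that is constant on the two parts and zero elsewhere. These functions are orthonormal and satisfy $\|h\|_{\mathcal A}\le\sqrt2$. Moreover, $(f-f_J)1_J=\sum_hh\otimes f_h$.

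An interval contributes to $f_h$ only if it has an endpoint inside the support of $h$. The contributing weight is at most $\omega$ at the root, and at most $2^{1-t}\omega$ at each of the at most $2^t$ splits of depth $t\ge1$. The $c$-th powers of these weights sum to at most
$$\omega^c\Big(1+\frac2{1-2^{1-c}}\Big)\le\frac{5\omega^c}{\vartheta}.$$
Now (3) and Cauchy–Schwarz give (4).

Adding back the mean has two consequences. First, for $J=(0,1]$, Cauchy–Schwarz gives
$$[f]^2\le(1+10\lambda^c/\vartheta)\|f\|^2.\tag{5}$$
Second, if $c\ge2$ and the intervals overlapping $J$ have weight at most $\omega$, then
$$[f1_J]\le4\omega^{c/2}\|f1_J\|.\tag{6}$$

**The second bound in $\Gamma$.** Choose $\vartheta=\min\{1,L/\log k\}$, $c=1+\vartheta$ and $z=1+10/\vartheta$. Then
$$(1+(z-1)\lambda)^c\ge1+(z-1)\lambda^c,$$
so (5) implies (2). Since $k^\vartheta\le2^L$,
$$\Phi^c\le k\,2^L(11/\vartheta)^{2L}\le k\,(16+16\log k/L)^{2L}.$$

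**The first bound in $\Gamma$.** Choose
$$\rho=2+L/\log k,\qquad c=\log\rho+34,\qquad z=1+\frac1{c\rho}.$$
Then $\vartheta=1$ and $\Phi^c\le k^ce^{L/\rho}\le k^{c+2}$, which is the claimed bound. By Bernoulli's inequality, (2) follows from
$$[f]^2\le(1+\lambda/\rho)\|f\|^2.\tag{7}$$

If $\lambda\le1/2$, then (5) gives (7), because $10\lambda^c\le10\lambda\,2^{1-c}\le\lambda/\rho$. For $\lambda>1/2$ it suffices to prove $[f]^2\le(1+1/(2\rho))\|f\|^2$.

Put $\theta=8/c\le1/4$. Let $a$ and $b$ be weighted medians of the left and right endpoints. Choose quantiles $a'$ and $b'$ with
$$\pi\{a_i<a'\}\le1-\theta,\quad\pi\{a_i>a'\}\le\theta,\qquad\pi\{b_i>b'\}\le1-\theta,\quad\pi\{b_i<b'\}\le\theta.$$
Then $a\le a'$ and $b'\le b$. Note that $(1-\theta)^{c/2}\le e^{-4}$.

*Case 1: $a'\ge b'$.* Each of $(0,a']$ and $(a',1]$ is overlapped by weight at most $1-\theta$. By (6), $[f]\le8e^{-4}\|f\|\le\|f\|$.

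In the remaining cases let $K=(a',b']$, $J_1=(a,a']$, $J_2=(b',b]$ and $I=(a,b]$. The intervals with an endpoint inside $K$ have weight at most $2\theta\le1-\theta$.

*Case 2: $|J|\ge|K|$ for some $J\in\{J_1,J_2\}$.* By (4) and (6), the three pieces
$$f1_{(0,a']},\qquad f1_{(b',1]},\qquad(f-f_K)1_K$$
contribute at most $12e^{-4}\|f\|<\|f\|/4$ to $[f]$.

For the remaining piece $1_K\otimes f_K$, write $f_K=\frac12(f_K+f_J)+\frac12(f_K-f_J)$. Intervals containing $J\cup K$ have weight at least $1/2-\theta\ge1/4$, and they do not contribute to $f_K-f_J$. By (3), Cauchy–Schwarz and the parallelogram law,
$$[1_K\otimes f_K]^2\le\frac{1+(3/4)^c}{2}\,|K|\big(\|f_K\|^2+\|f_J\|^2\big)\le\frac9{16}\|f\|^2.$$
The last step uses $|K|\le|J|$. Hence $[f]\le\|f\|$.

*Case 3: $|J_1|,|J_2|<|K|$.* Let $E=\|f-1_I\otimes f_I\|$. The function $f-1_I\otimes f_I$ is the sum of the following seven pieces:

- the two outer pieces $f1_{(0,a]}$ and $f1_{(b,1]}$;
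- the three pieces $(f-f_J)1_J$ for $J\in\{J_1,K,J_2\}$;
- the two pieces $\big(1_{J_i}-\frac{|J_i|}{|I|}1_I\big)\otimes(f_{J_i}-f_K)$ for $i=1,2$.

We bound $[\cdot]$ of each piece by $4(1/2+\theta)^{c/2}E$. The outer intervals are each overlapped by weight at most $1/2$, so (6) applies. The intervals with an endpoint inside $J_i\cup K$ have weight at most $1/2+\theta$. Thus (4) handles the next three pieces, and (3) applies to $f_{J_i}-f_K$ with $\omega=1/2+\theta$. The first factor of each of the last two pieces has rule norm at most $2\sqrt{|J_i|}$, and
$$\sqrt{|J_i|}\,\|f_{J_i}-f_K\|\le\sqrt{|J_i|}\,\|f_{J_i}-f_I\|+\sqrt{|K|}\,\|f_K-f_I\|\le2E.$$
This gives the stated bound for those pieces too.

Since $(1/2+\theta)^{c/2}\le e^82^{-c/2}$, we obtain
$$[f]\le\sqrt{|I|}\,\|f_I\|+28e^82^{-c/2}E.$$
Finally, $\|f\|^2=|I|\|f_I\|^2+E^2$ and $(28e^8)^2<2^{33}$. Cauchy–Schwarz gives
$$[f]^2\le(1+2^{33-c})\|f\|^2=\Big(1+\frac1{2\rho}\Big)\|f\|^2.\qquad∎$$

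### A.3 Two Lemmas on Boosting Runs

The first lemma is a variant of the boundary-point argument for decision trees (Fayyad and Irani, 1992).

**Lemma 7.** *Suppose $r$ and all elements of $V$ are measurable with respect to a $\sigma$-field $\mathcal G$. Suppose $\mathbf E[q\mid\mathcal G]=\mathbf E_\omega q_\omega$ is a finite mixture of $\mathcal G$-measurable rules whose probabilities are not all equal. For either objective, if $M>0$ bounds the values of all $q_\omega$, then the value of $q$ is less than $M$.*

*Proof.* We have $\langle r,q\rangle=\mathbf E_\omega\langle r,q_\omega\rangle$ and $\|q\|^2=\mathbf E_\omega\|q_\omega\|^2$. Strict concavity of the square root gives $\mathbf E_\omega\|q_\omega\|<\|q\|$, which settles $\mathrm{obj}_{\rm gb}$.

Let $\Pi_V$ be the projection onto $V$. Then $\Pi_Vq=\mathbf E_\omega\Pi_Vq_\omega$. The vectors $\Pi_Vq_\omega$ are not all equal, because $1\in V$. By strict convexity,
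$$\mathbf E_\omega\|(q_\omega)_\perp\|^2=\|q\|^2-\mathbf E_\omega\|\Pi_Vq_\omega\|^2<\|q_\perp\|^2.$$
This settles $\mathrm{obj}_{\rm ogb}$. ∎

Now consider distributions $P_s$ on a finite set, each point mass being asymptotic to a positive constant times a power of $s$ as $s\to0$. Identify a function $g$ with the Euclidean vector $(\sqrt{P_s(x)}\,g(x))_x$, and let $e_x$ be the standard unit vectors. If $g\ne0$ does not depend on $s$, then $g/\|g\|$ has a **limit** $g^\circ$, supported on the asymptotically heaviest points of the support of $g$.

**Lemma 8.** *Suppose $1^\circ=e_o$ and the targets converge to a vector $y^\circ$ with support $\Sigma\not\ni o$. Assume:*

*(i) Each $e_x$ with $x\in\Sigma$ is the limit of a rule. The limit of every rule either equals some $e_x$ with $x\in\Sigma\cup\{o\}$ or vanishes on $\Sigma\cup\{o\}$.*

*Then, for $t<|\Sigma|$ and small $s$, the first $t$ rules selected by SGB or CGB have limits $e_x$ for $t$ distinct points of $\Sigma$. The risk is, up to $o(1)$, the sum of $y^\circ(x)^2$ over the other points of $\Sigma$. The same holds for COB if, in addition:*

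*(ii) Whenever distinct rules $q,q'$ have the same limit, and either $q'=1$ or that limit is $e_x$ with $x\in\Sigma$, the vector $(q-q')^\circ$ vanishes on $\Sigma\cup\{o\}$.*

*Proof.* Suppose the selected rules have limits $e_x$, $x\in T$. Then $V$ converges to the span of these vectors and $e_o$. For both kinds of weight update, $r$ converges to the restriction of $y^\circ$ to $\Sigma\setminus T$. Therefore $\mathrm{obj}_{\rm gb}(q)$ tends to $|y^\circ(x)|>0$ if $q^\circ=e_x$ with $x\in\Sigma\setminus T$, and to zero otherwise.

The same limits hold for $\mathrm{obj}_{\rm ogb}$ when $q^\circ$ is orthogonal to the limit of $V$. Otherwise $q$ shares its limit with the constant or with a selected rule $q'$. Replacing $q$ by $q-q'$ leaves $\mathrm{obj}_{\rm ogb}$ unchanged, and (ii) shows that it tends to zero.

There are finitely many histories and candidates, so the claim follows by induction for all sufficiently small $s$. ∎

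### A.4 Theorems 4 and 5

**The features.** Arrange the $L$ coordinates in $m$ blocks of size $w$. For small $s$, let $x_{b,i}=1[X_{b,i}\le s^{2^b}]$. Our targets depend only on these bits.

Conditioning an interval indicator on its bit gives a function with two values in $[0,1]$. Rounding all these values independently expresses the conditional expectation of a rule as a mixture of rules in the bits. Unless the rule already depends only on the bits, their probabilities are not all equal. By Lemma 7, only rules in the bits are selected while one of them has positive objective, as is the case in all rounds considered below. We therefore work on $\{0,1\}^L$. For $1/s$ an integer, this distribution is that of a finite training set.

Define
$$A_b=\prod_i(1-x_{b,i}),\qquad\delta_b=P(A_b=0),\qquad\varphi_b=\frac{1-A_b-\delta_b}{\sqrt{\delta_b(1-\delta_b)}}.$$
For $S\subseteq[m]$, let $A_S$ and $\varphi_S$ be the products over $b\in S$. Let $W$ be the space of functions of $A_1,\dots,A_m$. The $k$ rules $A_S$ form a basis of $W$, and the $\varphi_S$ form an orthonormal basis.

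As $s\to0$, the vector $\varphi_S$ converges to $w^{-|S|/2}\sum_xe_x$. The sum is over points with exactly one 1 in each block of $S$ and none elsewhere. Each nonempty rule has limit $e_x$, where $x$ has ones exactly at the features that the rule requires to be 1. So Lemma 8(i) holds for both targets below, with $o=0$.

**Proof of Theorem 4.** Take $Y=\varphi_{[m]}$, which has variance 1. Its limit is uniform on a set $\Sigma$ of $w^m$ points.

We check (ii). The difference of two rules with limit $e_x$, $x\in\Sigma$, is supported on points strictly above $x$ in the coordinatewise order. None of these lies in $\Sigma\cup\{0\}$. If $q\ne1$ has limit $e_0$, the heaviest points of $1-q$ contain a single 1. They are not in $\Sigma$, since $m\ge2$.

By Lemma 8, all three methods have risk $1-t/w^m+o(1)\ge1/2-o(1)$ for $t\le w^m/2$. ∎

**Proof of Theorem 5.** Take
$$Y=\varphi_{[m]}+k^{-1/2}\sum_{\emptyset\ne S\ne[m]}\varphi_S,$$
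whose variance is a constant below 2. By Lemma 8, SGB and CGB leave at least $w^m-t$ of the points supporting the limit of $\varphi_{[m]}$ unfitted. Their risk is at least $1/2-o(1)>\frac14\operatorname{Var}Y$ for $t\le w^m/2$.

For COB, suppose $V\subsetneq W$ is spanned by the constant and some of the rules $A_T$. Then $r\in W$. We show that the next rule is again some $A_T\notin V$.

*Rules $A_T$ have a large gain.* Put $\sigma_b=\sqrt{\delta_b/(1-\delta_b)}\sim\sqrt w\,s^{2^{b-1}}$ and $\sigma_S=\prod_{b\in S}\sigma_b$. Since $A_b=(1-\delta_b)(1-\sigma_b\varphi_b)$,
$$A_T\ \propto\ \sum_{S\subseteq T}(-1)^{|S|}\sigma_S\varphi_S.$$
In the coordinates $\varphi_S$, the space $V$ is thus the image of a space $V'$, independent of $s$, under the diagonal map with entries $(-1)^{|S|}\sigma_S$. These entries have pairwise distinct orders in $s$.

Call the index with asymptotically largest $\sigma_S$ in the support of a nonzero vector its leading index. By Gaussian elimination, $V'$ has exactly $\dim V'$ leading indices, and it has a basis with one vector for each. Hence $V$ converges to the coordinate subspace on these indices. Adding any $A_T\notin V$ adds one leading index $S\ne\emptyset$. The risk reduction therefore tends to $\langle Y,\varphi_S\rangle^2\ge1/k$.

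*Rules requiring some $x_{b,i}=1$ have a smaller gain.* Let $\bar q$ be the projection of such a rule onto $W$. Then $0\le\bar q\le\tau$, where $\tau=s^{2^b}/\delta_b\to1/w$. Hence $\|\bar q\|^2\le\tau\|q\|^2$. Also $\|q_\perp\|^2\ge\|q\|^2-\|\bar q\|^2$, because $V\subseteq W$. It follows that
$$\mathrm{obj}_{\rm ogb}(q)^2\le\frac{\tau}{1-\tau}\|r\|^2\le\frac2{w-1}+o(1),$$
and $2/(w-1)<1/k$.

*All other rules lose as well.* A rule that only requires bits to be zero has projection $\prod_b(A_b+\tau_b(1-A_b))$ with $\tau_b\in[0,1]$. This is a mixture of the $A_T$. Unless the rule is itself some $A_T$, their probabilities are not all equal, and Lemma 7 applies.

There are finitely many choices of $V'$, so one small $s$ works in all rounds. After $k-1$ rounds we have $V=W$, which contains $Y$. ∎

### A.5 Theorem 6

**Part (a).** The $p$ propositions partition the space into at most $2^p$ cells. Each cell is a rule on which $f$ is constant. Cauchy–Schwarz gives $\|f-\mathbf Ef\|_{\mathcal A}^2\le2^p\operatorname{Var}f$, and Proposition 1 applies.

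**The data for part (b).** Let $h(x)=\sum_j(-1)^jx_j$ on $\{0,1\}^d$, and put $Z=\{h=0\}$ and $\Lambda=\{h=1\}$. After complementing the odd coordinates, $Z$ is the middle layer of the cube and $\Lambda$ is the next layer. So $|\Lambda|=N$.

Define **anchors** in $Z$ as follows: $a_0=0$, and for $1\le j<d$ the point $a_j$ has ones exactly at positions $j$ and $j+1$. For $1/s$ a large integer, assign these masses:

| Points | Mass of each |
|---|---|
| $a_0$ | $1$ |
| $a_j$, $1\le j<d$ | $s^{2(d-j)}$ |
| other points of $Z$ | $s^{2d}$ |
| points of $\Lambda$ | $s^{6d}$ |

Normalising the masses changes all risks by a common factor, so we omit it. We use three facts.

1. *A rule that misses $Z$ contains at most one point of $\Lambda$.* On a subcube, $h$ takes an interval of integer values and has a unique minimiser.
2. *A rule that meets $Z$ and restricts at least two features is not affine on $Z$.* View $Z$ as the middle layer and take $x\in Z$ with $q(x)=1$. Choose two disjoint swaps $\sigma,\tau$, each exchanging a one with a zero and each changing a restricted feature. Then $q(x)-q(\sigma x)-q(\tau x)+q(\sigma\tau x)=1$. For an affine function this expression is zero.
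3. *An affine function vanishing on the anchors is a multiple of $h$.* The $d$ anchors are affinely independent.

Put $\alpha=N^{-1/2}s^{-3d}$ and $\alpha_j=\gamma_js^{-(d-j)}$, where $\gamma_j^2=1/(d+j)$. The two targets are
$$Y_1=\alpha h,\qquad Y_2=\alpha h+\sum_{j<d}\alpha_jx_j.$$
Their limits are
$$y_1^\circ=N^{-1/2}\sum_{x\in\Lambda}e_x,\qquad y_2^\circ=y_1^\circ+\sum_{j<d}\gamma_je_{a_j}.$$
Both squared norms are below 2.

**The lower bounds.** A rule containing an anchor converges to the unit vector of its heaviest anchor. Any other rule meeting $Z$ has its limit on the non-anchor points of $Z$. The remaining nonzero rules are singletons in $\Lambda$, by Fact 1. So Lemma 8(i) holds for both targets.

For $Y_1$, condition (ii) also holds. Rules with the same limit in $\Lambda$ coincide on the data, and every nontrivial rule fails somewhere on $Z$. Lemma 8 gives risk at least $1/2-o(1)$ for $t\le N/2$ in all the claimed cases.

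**COB on $Y_2$.** Suppose that before round $j<d$ we have $V=\operatorname{span}(1,x_1,\dots,x_{j-1})$. This space converges to the span of $e_{a_0},\dots,e_{a_{j-1}}$.

For a candidate $q\notin V$, subtract the unique element of $V$ that agrees with $q$ on $a_0,\dots,a_{j-1}$. The result $\tilde q$ does not depend on $s$. There are three possibilities.

- If $\tilde q$ is nonzero on some anchor, the gain tends to $\gamma_i^2$, where $i\ge j$ is the largest index with $\tilde q(a_i)\ne0$.
- If $\tilde q$ vanishes on the anchors but not on $Z$, the gain tends to zero.
- If $\tilde q$ vanishes on $Z$, then $q$ is affine on $Z$. By Facts 1 and 2 it is a singleton in $\Lambda$ or restricts one feature. The latter is impossible, since by Fact 3 $\tilde q$ would be a nonzero multiple of $h$, which involves both $x_{d-1}$ and $x_d$. So the gain tends to $1/N$.

The rule $x_j$ attains the largest limit, $\gamma_j^2>1/N$. Any winner therefore extends $V$ by a function $x_j+v$, where $v$ is independent of $s$ and vanishes on the anchors. We show that $v$ must vanish on all of $Z$.

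Consider fits
$$b_0+\sum_{i<j}b_ix_i+b_j(x_j+v).$$
On the anchors, they are exactly the functions that are constant on $\{a_0,a_{j+1},\dots,a_{d-1}\}$, whatever $v$ is. Let $R_0$ be their least risk on the anchors. The optimal fit there interpolates $a_1,\dots,a_j$ and takes a weighted mean on the other anchors. Since $\alpha_i=O(s\alpha_j)$ for $j<i<d$, its coefficient vector is
$$b^*=(0,\alpha_1,\dots,\alpha_j)+O(s\alpha_j).$$
Here and below, constants may depend on $d$ and $v$, but not on $s$. For $b=b^*+\Delta$:

- the risk on the anchors is at least $R_0+\Omega(s^{2d}|\Delta|^2)$, with value $R_0$ at $\Delta=0$;
- on the other points of $Z$, the residual is $-\alpha_jv+O(s\alpha_j+|\Delta|)$;
- on $\Lambda$, the residual is $\alpha+O(\alpha_j+|\Delta|)$. Its risk is at least $1-O(s^{3d}(\alpha_j+|\Delta|))$, and at most $1+O(s^{3d}\alpha_j)$ at $\Delta=0$.

For $v=0$, the choice $\Delta=0$ gives total risk at most $R_0+1+o(s^{2d}\alpha_j^2)$. If $v$ is nonzero somewhere on $Z$, the first two contributions sum to at least $R_0+\Omega(s^{2d}(\alpha_j+|\Delta|)^2)$. The total risk is then at least $R_0+1+\Omega(s^{2d}\alpha_j^2)$ for every $\Delta$, so this candidate loses to $x_j$.

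The winner is therefore affine and nonconstant on $Z$, and by Fact 2 it restricts a single feature. By Fact 3 it lies in $V+\operatorname{span}(x_j,h)$. That feature must be $x_j$, or possibly $x_d$ when $j=d-1$.

After $d-1$ rounds, only one feature is missing from $V$. Adding it gives risk zero, and COB maximises the risk reduction, so it reaches risk zero in round $d$. ∎
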